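# Sharp Thresholds for the Exhaustivity and Complexity of Simplicial Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dickinson proved that a simplicial partitioning scheme is exhaustive if it bisects freely chosen edges of length at least $\eta$ times the current diameter, provided that every $q$th step is a controlling bisection of a longest edge. His bound on the number of steps needed to reach diameter $\delta$ is exponential in a power of $1/\delta$. For simplices with $p\ge3$ vertices and bisection ratios in $[\lambda,1-\lambda]$, we find two explicit thresholds $\eta_{p-2}<\eta_p$. Exhaustivity is guaranteed without controlling bisections if and only if $\eta>\eta_p$. With controlling bisections and fixed parameters, the number of steps is polynomial in $1/\delta$ whenever $\eta>\eta_{p-2}$, even if radial subdivisions of bounded eccentricity are mixed in. If $\eta<\eta_{p-2}$ and $q\ge2$, then some run on some simplex needs a number of steps exponential in a power of $1/\delta$.

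**Mathematics Subject Classification:** 65K99; 90C26; 65N50

**Keywords:** Nonconvex Programming; Simplices; Partitioning; Exhaustivity; Complexity

## 1 Introduction

Many algorithms in global optimisation cut a simplex into pieces and bound the objective on each piece, with an error governed by the size of the pieces [1, 4, 9]. It therefore matters which cutting rules force the pieces to become small, and how long this takes.

We write $[\mathbf v_1,\dots,\mathbf v_p]$ for a convex hull in Euclidean space. Throughout, $\Delta$ is a simplex with $p\ge3$ vertices and diameter $L=\delta(\Delta)$, and interiors are taken in its affine hull. A *partition* $\mathcal P$ is a finite set of full-dimensional subsimplices with disjoint interiors and union $\Delta$. It need not be face-to-face. Its *edges* are those of its members, and $\delta(\mathcal P)$ is the greatest edge length. We start from $\mathcal P_0=\{\Delta\}$, and step $i$ refines $\mathcal P_i$ to $\mathcal P_{i+1}$. The sequence is *exhaustive* if $\delta(\mathcal P_i)\to0$.

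### 1.1 Partitioning methods

Fix $\lambda\in(0,\frac12]$, $\eta\in(0,1]$, $\rho\in(0,1)$ and an integer $q\ge1$. We use the three operations considered by Dickinson [2].

- **Algorithm 1.** Choose one subsimplex, one of its edges $\{\mathbf u,\mathbf v\}$, and $\mathbf w=\alpha\mathbf u+(1-\alpha)\mathbf v$ with $\alpha\in[\lambda,1-\lambda]$. Replace the subsimplex by the two obtained by substituting $\mathbf w$ for $\mathbf u$ or for $\mathbf v$.
- **Algorithm 2.** Do the same, with a common $\mathbf w$, in every subsimplex that has the edge $\{\mathbf u,\mathbf v\}$.
- **Algorithm 3** (radial subdivision). Choose one subsimplex and a point $\mathbf w$ in it with $0<\|\mathbf w-\mathbf v\|\le\rho\,\delta(\mathcal P_i)$ for each of its vertices $\mathbf v$. Replace it by the full-dimensional simplices obtained by substituting $\mathbf w$ for one vertex.

A bisection by Algorithm 1 or 2 is *$\eta$-long* if its edge has length at least $\eta\,\delta(\mathcal P_i)$. We study an uncontrolled and a controlled method.

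**Method U.** Every step is an $\eta$-long bisection.

**Method C.** Each step $i\equiv q-1\pmod q$ is *controlling*: it bisects a longest edge by Algorithm 2. Every other step is *free*: it is either an $\eta$-long bisection or a radial subdivision.

### 1.2 Earlier work and new results

Exhaustivity of longest-edge bisection was proved by Kearfott [5] for midpoints and by Horst [4] for general $\lambda$. Sufficient conditions that allow other choices were given by Tuy [9] for radial subdivisions, and by Hannukainen, Korotov and Křížek [3] for edges selected by a mesh density function. Recent work of Korotov [6] and of Korotov and Křížek [7] shows that even longest-edge bisection can produce degenerating simplices, so we cannot assume shape regularity when counting subsimplices.

The closest result to ours is [2, Theorem 3.3]. It states that Method C is exhaustive when the free steps are all bisections (Method 3.1 there) or all radial subdivisions (Method 3.2 there). For $q\ge2$, [2, Lemma 3.5] bounds the number of steps needed to reach diameter $\delta$ by

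$$\tfrac2q\left(\tfrac12pq\right)^{2^{\lceil\log_\rho(\delta/L)\rceil}},\tag{1}$$

where $\rho=\sqrt{1-\lambda(1-\lambda)\eta^2}$ in the case of bisections. This is exponential in a power of $L/\delta$. In addition, [2, Example 2.3] shows that Method U can fail for $p=3$, $\lambda=\frac12$ and $\eta=0.65$.

We define $\eta_1:=0$ and

$$\eta_r:=\sqrt{\frac{1-\lambda^{r-2}}{(1+\lambda)(1-\lambda^{r-1})}}\qquad(r\ge2).$$

Equivalently, for $m\ge1$,

$$(1+\lambda)\eta_{m+1}^2=1-\tau_m,\qquad\text{where}\quad\tau_m:=\frac{\lambda^{m-1}}{1+\lambda+\dots+\lambda^{m-1}}.\tag{2}$$

Thus $\eta_2=0$, $\eta_3=1/(1+\lambda)$, $\eta_4^2=1/(1+\lambda+\lambda^2)$, and $\eta_r$ increases to $1/\sqrt{1+\lambda}$. We prove the following, where "polynomial" refers to $L/\delta$ with the other parameters fixed.

1. Method U is always exhaustive if and only if $\eta>\eta_p$, and then it takes polynomially many steps (Example 2.2 and Theorem 3.1(a)). For midpoints, $\eta\ge\sqrt{2/3}$ suffices in every dimension.
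2. Method C takes polynomially many steps if $\eta>\eta_{p-2}$ (Theorem 3.1(b)). This covers every $\eta$ when $p\le4$, and Dickinson's Method 3.2 for every $p$.
3. If $\eta<\eta_{p-2}$ and $q\ge2$, the worst case of Dickinson's Method 3.1 is exponential in a power of $L/\delta$, as in (1) (Theorem 4.1).

We do not decide the complexity at the single value $\eta=\eta_{p-2}$ for $p\ge5$.

## 2 Counter Examples

In [2, Example 2.3], one vertex moves alternately towards two fixed vertices. We generalise this to a vertex that moves cyclically towards the vertices of a regular simplex.

**Lemma 2.1.** *Let $m\ge2$, and let $\mathbf x_0,\dots,\mathbf x_{m-1}$ be the vertices of a regular simplex with unit edges, indexed modulo $m$. Put*

$$\mathbf o_t:=\frac{1-\lambda}{1-\lambda^m}\sum_{k=0}^{m-1}\lambda^k\mathbf x_{t-1-k}.$$

*Then $\mathbf o_{t+1}=\lambda\mathbf o_t+(1-\lambda)\mathbf x_t$. Moreover, $\mathbf x_t$ is the unique point of the simplex farthest from $\mathbf o_t$, and $\|\mathbf o_t-\mathbf x_t\|=\eta_{m+1}$.*

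*Proof.* The recursion follows by substitution. If $\mathbf a$ is the vector of barycentric coordinates of $\mathbf o_t$, then

$$\|\mathbf o_t-\mathbf x_j\|^2=\tfrac12(1+\|\mathbf a\|^2)-a_j=\frac{1-\lambda^{m+1}}{(1+\lambda)(1-\lambda^m)}-a_j.$$

The unique smallest coordinate is $a_t=\tau_m$, which gives the value $\eta_{m+1}^2$. By strict convexity of the squared distance, a farthest point must be a vertex. ∎

**Example 2.2.** Let $\eta\le\eta_p$ and $m=p-1$. Take a vector $\mathbf e$ of length $\sqrt{1-\eta_p^2}$ orthogonal to the regular simplex, and put $\mathbf v_t=\mathbf o_t+\lambda^t\mathbf e$. The simplex $\Delta=[\mathbf x_0,\dots,\mathbf x_{m-1},\mathbf v_0]$ has diameter one. At step $t$, bisect the edge $\{\mathbf v_t,\mathbf x_t\}$ of $[\mathbf x_0,\dots,\mathbf x_{m-1},\mathbf v_t]$ at the point

$$\mathbf v_{t+1}=\lambda\mathbf v_t+(1-\lambda)\mathbf x_t,$$

using Algorithm 1 or 2. Each bisected edge is longer than $\eta_p$, so this is a run of Method U. The unit edge $\{\mathbf x_0,\mathbf x_1\}$ is never bisected, so the run is not exhaustive.

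**Example 2.3.** For $p\ge4$, $q\ge2$ and $\eta\le\eta_p$, controlling steps that use Algorithm 1 do not repair this. Perform the bisections of Example 2.2 in the free steps. Each of them cuts off a subsimplex that has at least two of the $\mathbf x_j$ as vertices, and hence a unit edge. As in [2, Example 2.4], spend each controlling step on such an edge in the subsimplex just cut off. The diameter remains one.

## 3 Polynomially Convergent Partitioning Schemes

This section is devoted to the following theorem.

**Theorem 3.1.** *Let $\delta\in(0,L]$, and take the constants from Definition 3.2.*

*(a) If $\eta>\eta_p$, then every run of Method U satisfies $\delta(\mathcal P_i)\le\delta$ for all $i\ge2^{M\gamma}$.*

*(b) If $\eta>\eta_{p-2}$, then every run of Method C satisfies $\delta(\mathcal P_i)\le\delta$ for all $i\ge(Aq)^\gamma$.*

*In each case, the same number bounds the number of subsimplices in the first partition of diameter at most $\delta$.*

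**Definition 3.2.** Put $M(1,\ell):=1$. For $r\ge2$ and $\ell\in(\eta_r,1]$, put

$$M(r,\ell):=r^3k(k+r)\left\lceil\frac2{\lambda\ell^2}\right\rceil,\qquad\text{where}\quad k:=\left\lceil\log_{1-\lambda}\frac{\ell^2-\eta_r^2}2\right\rceil.$$

For (a), fix $\sigma\in(\eta_p/\eta,1)$ and put $M:=M(p,\sigma\eta)$.

For (b), fix $\sigma\in(\eta_{p-2}/\eta,1)$ with $\sigma\ge\max\{\rho,\sqrt{1-\lambda(1-\lambda)\eta^2}\}$, and put

$$h:=\tbinom p2M(p-2,\sigma\eta),\qquad A:=2hp^{h+2}.$$

In both cases, $\gamma:=\lceil\log_\sigma(\delta/L)\rceil$.

The constants $\sigma$, $M$ and $A$ do not depend on $q$, on $\delta$ or on the shape of $\Delta$. Both bounds are therefore polynomial. For instance,

$$(Aq)^\gamma\le Aq\,(L/\delta)^{\log(Aq)/\log(1/\sigma)}.$$

### 3.1 Nested simplices

We begin with an inequality for repeated averages.

**Lemma 3.3.** *Let $\mathbf a(0),\dots,\mathbf a(m)$ be probability vectors in $\mathbb R^m$ with*

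$$\mathbf a(t+1)=\beta_t\mathbf a(t)+(1-\beta_t)\mathbf e_{j_t},\qquad\beta_t\in[\lambda,1-\lambda],$$

*where $\mathbf e_j$ is the $j$th unit vector. Then $\max_{0\le t<m}a_{j_t}(t)\ge\tau_m$.*

*Proof.* Call the maximum $\tau$, and let $s_k(t)$ be the sum of the $k$ smallest entries of $\mathbf a(t)$. Consider the sum of the entries of $\mathbf a(t+1)$ over a set $J$ of $k<m$ indices. If $j_t\notin J$, comparison with $J\cup\{j_t\}$ shows that this sum is at least $\lambda(s_{k+1}(t)-\tau)$. If $j_t\in J$, it is at least $1-\beta_t\ge\lambda$. Hence

$$s_k(t+1)\ge\lambda(s_{k+1}(t)-\tau).$$

Iterating from $s_m(0)=1$ gives

$$\tau\ge s_1(m-1)\ge\lambda^{m-1}-\tau(\lambda+\dots+\lambda^{m-1}).\qquad∎$$

Given $r$ labelled points, a *move* of the point $\mathbf v$ towards another of the points, $\mathbf u$, replaces $\mathbf v$ by $\mathbf v'=\beta\mathbf v+(1-\beta)\mathbf u$, where $\beta\in[\lambda,1-\lambda]$. The *span* of the move is $\|\mathbf u-\mathbf v\|$. Passing from a simplex to one part of a bisection is a move of its vertices. For every $\mathbf x$ we have Stewart's identity (see also [2, Lemma 2.2]):

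$$\|\mathbf v'-\mathbf x\|^2=\beta\|\mathbf v-\mathbf x\|^2+(1-\beta)\|\mathbf u-\mathbf x\|^2-\beta(1-\beta)\|\mathbf u-\mathbf v\|^2.\tag{3}$$

**Lemma 3.4.** *Let $\ell\in(\eta_r,1]$ and $D>0$. Starting from $r$ points of diameter at most $D$, any sequence of moves of span at least $\ell D$ has fewer than $M(r,\ell)$ terms.*

*Proof.* For $r=1$ there are no moves. Let $r\ge2$ and scale so that $D=1$. Put $\varepsilon=(\ell^2-\eta_r^2)/2$, so that the integer $k$ of Definition 3.2 satisfies $(1-\lambda)^k\le\varepsilon$. All points remain in their initial convex hull $Q$, and (3) gives

$$\|\mathbf v'-\mathbf x\|^2\le\beta\|\mathbf v-\mathbf x\|^2+(1-\beta)\left(\|\mathbf u-\mathbf x\|^2-\lambda\ell^2\right).\tag{4}$$

We use the following observation three times. Suppose that a quantity $f$ starts at most $f_0\ge0$, and that each update satisfies $f'\le\beta f+(1-\beta)c$, with $c\ge0$ fixed and $\beta\in[\lambda,1-\lambda]$. Then $f\le c+f_0\varepsilon$ after $k$ or more updates.

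We claim that a sequence in which two of the points never move has fewer than $M_0:=r^3k(k+r)$ terms. Call a point *old* once it has moved $k$ times, and *young* before that. There are three kinds of move.

*Moves of young points.* There are at most $rk$ of these. By (4), an old point $\mathbf v$ satisfies

$$\|\mathbf v-\mathbf x\|^2\le1-\lambda\ell^2+\varepsilon\qquad\text{for all }\mathbf x\in Q.\tag{5}$$

*Moves of an old point towards an old point.* These require two moving points, so $r\ge4$. Let $f$ be the squared distance between two old points. When either of them moves, apply (4) with $\mathbf x$ equal to the other one, and apply (5) to that other point. This gives

$$f'\le\beta f+(1-\beta)(1-2\lambda\ell^2+\varepsilon).$$

After $k$ or more such moves we have $f\le1-2\lambda\ell^2+2\varepsilon$. This is less than $\ell^2$, because $\eta_r^2\ge1/(1+\lambda+\lambda^2)$ implies

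$$(1+2\lambda)\ell^2=(1+2\lambda)(\eta_r^2+2\varepsilon)>1+2\varepsilon.$$

From then on, neither point can move towards the other. There are therefore at most $k\binom r2$ moves of this kind.

*Moves of an old point towards a young point.* Consider an uninterrupted stretch of such moves. The young points are stationary during it. List them as $\mathbf x_1,\dots,\mathbf x_m$ with $m=r-1$, repeating points if necessary.

Suppose that one old point makes $k+m$ moves in the stretch. Denote its positions by $\mathbf v_t$, its targets by $\mathbf x_{j_t}$ and its ratios by $\beta_t$, starting at $t=0$. Take any probability vector $\mathbf a(0)\in\mathbb R^m$, update it as in Lemma 3.3, and put

$$f_j(t):=\|\mathbf v_t-\mathbf x_j\|^2+a_j(t).$$

We have $f_j(0)\le2$. Also $\|\mathbf x_{j_t}-\mathbf x_j\|^2+(\mathbf e_{j_t})_j\le1$, whether or not $j=j_t$. Hence (4) gives

$$f_j(t+1)\le\beta_tf_j(t)+(1-\beta_t)(1-\lambda\ell^2).$$

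For $k\le t<k+m$ it follows, using (2), that

$$a_{j_t}(t)\le f_{j_t}(t)-\ell^2\le1-(1+\lambda)\ell^2+2\varepsilon=\tau_m-2\lambda\varepsilon.$$

This contradicts Lemma 3.3. So a stretch contains at most $r(k+r-2)$ moves.

The first two kinds account for at most $kr(r+1)/2\le kr^2-1$ moves, so there are at most $kr^2$ stretches. The total number of moves is less than $kr^2\,(r(k+r-2)+1)\le M_0$, which proves the claim.

Now take an arbitrary sequence of moves of span at least $\ell$. In any block of $M_0$ consecutive moves, at least one point of every pair moves. By (3), the squared diameter falls during the block by at least $\lambda(1-\lambda)\ell^2\ge\lambda\ell^2/2$. The diameter remains positive after every move, so there cannot be $\lceil2/(\lambda\ell^2)\rceil$ complete blocks. ∎

Following [2], we divide a run into phases. *Phase $j$* consists of the steps $i$ with $\sigma^{j+1}L<\delta(\mathcal P_i)\le\sigma^jL$, and may be empty. Let $S_j$ be the number of subsimplices in the first partition of diameter at most $\sigma^jL$, so that $S_0=1$. Every step increases the number of subsimplices, so this partition is reached in fewer than $S_j$ steps. Since $\sigma^\gamma L\le\delta$, it suffices to show that the phases are finite and to bound $S_\gamma$.

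The simplices occurring in phase $j$ form a forest. Its roots are the $S_j$ initial subsimplices, and the children of a node are the pieces into which it is cut during the phase. Any two nodes are nested or have disjoint interiors. With $D=\sigma^jL$, every node has diameter at most $D$, and every bisection in the phase acts on an edge of length at least $\sigma\eta D$.

*Proof of Theorem 3.1(a).* The forest is binary, and by Lemma 3.4 its depth is less than $M$. Hence the phase is finite and $S_{j+1}\le2^MS_j$. ∎

The same argument gives exhaustivity when Method U is started from an arbitrary partition.

### 3.2 Counting subsimplices

For (b), the forest can be deep, and one application of Algorithm 2 can cut a very large number of subsimplices. We show that, apart from a term proportional to $S_j$, only boundedly many are cut per step on average.

Fix a phase $j$ of Method C, with $\eta>\eta_{p-2}$, and let $N$ be its number of steps. The first lemma is the argument of [2, Lemma 3.9], expressed in terms of subsimplices.

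**Lemma 3.5.** *We have $N\le q\binom p2S_j$.*

*Proof.* By (3), the condition in Algorithm 3 and the choice of $\sigma$, each edge created in the phase has length at most $\sigma D$. Initially at most $\binom p2S_j$ edges are longer than this. Each controlling step removes one of them, and the phase ends when none remains. ∎

Call a node $T$ *deep* if the forest contains a path $T=T_0\supset T_1\supset\dots\supset T_h$, in which each node is a child of the preceding one. A *ridge* of $T$ is a face with $p-2$ vertices.

**Lemma 3.6.** *On every such path there is a $t<h$ such that the step cutting $T_t$ is either a radial subdivision, or a bisection at a point lying in no ridge of $T$.*

*Proof.* Otherwise the path is a sequence of $h$ moves of span at least $\sigma\eta D$, and each new point lies in a ridge of $T$. There are $\binom p2$ ridges, so some ridge $R$ contains the new points of at least $M(p-2,\sigma\eta)$ of the moves.

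Since $R$ is a face of $T$, a new point lies in $R$ only if both ends of the bisected edge do. In particular, a vertex outside $R$ never enters $R$. The moves that end in $R$ therefore involve only vertices that have been in $R$ throughout. Taken by themselves, they form a sequence of moves starting from the $p-2$ vertices of $R$. This contradicts Lemma 3.4. ∎

**Lemma 3.7.** *There are at most $3hN$ deep nodes.*

*Proof.* Charge each deep node to one step supplied by Lemma 3.6. A radial subdivision cuts a single node, so it receives at most $h$ charges.

Let step $i$ be a bisection at the point $\mathbf w$, and let $T$ be charged to it. Then $T$ is a union of members of $\mathcal P_i$, and one of these members contains $\mathbf w$ and lies at most $h-1$ generations below $T$. Since $\mathbf w$ lies in no ridge of $T$, the set $T$ coincides near $\mathbf w$ either with the whole space, or with a half-space whose boundary passes through $\mathbf w$. Call this the *local shape* of $T$.

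If two charged nodes have different half-spaces as local shapes, then neither contains the other. Their interiors are then disjoint, so the half-spaces are opposite. Hence at most three local shapes occur.

The charged nodes with a given local shape have overlapping interiors, so they form a chain. Let $T$ be the largest and $T'$ the smallest. Take $U\in\mathcal P_i$ containing $\mathbf w$ and lying at most $h-1$ generations below $T$. As $T$ and $T'$ agree near $\mathbf w$, the interiors of $U$ and $T'$ meet. As $T'$ is a union of members of $\mathcal P_i$, we get $U\subseteq T'$. The chain therefore lies on the path from $T$ to $U$, and has at most $h$ nodes. So step $i$ receives at most $3h$ charges. ∎

Charging arguments are familiar from closure estimates for newest vertex bisection [8]. Those concern a prescribed bisection rule, whereas here the edges are chosen freely.

*Proof of Theorem 3.1(b).* A node has at most $p$ children. Each leaf lies either fewer than $h$ generations below a root, or exactly $h$ generations below a deep node. Lemmas 3.5 and 3.7 give

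$$S_{j+1}\le p^h(S_j+3hN)\le p^h\left(1+3hq\tbinom p2\right)S_j\le Aq\,S_j.\qquad∎$$

**Corollary 3.8.** *Suppose that $p\le4$, or that no free step uses Algorithm 2. Then Method C takes polynomially many steps for every $\eta\in(0,1]$.*

*Proof.* If $p\le4$, then $\eta_{p-2}=0$. For the second case, (3) shows that an $\eta$-long bisection by Algorithm 1 is a radial subdivision with parameter $\sqrt{1-\lambda(1-\lambda)\eta^2}$. After increasing $\rho$ to this value if necessary, the run is a run of Method C with $\eta=1$. ∎

## 4 The importance of the threshold $\eta_{p-2}$

We now show that the threshold in Theorem 3.1(b) cannot be lowered.

**Theorem 4.1.** *Let $p\ge5$, $q\ge2$, $\lambda\in(0,\frac12]$ and $0<\eta<\eta_{p-2}$. There are a simplex $\Delta$ with $p$ vertices, a constant $\kappa>0$ and a run of Method C using only Algorithm 2 such that, for all sufficiently small $\delta>0$,*

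$$\delta(\mathcal P_i)>\delta\qquad\text{for all }i<\exp\left((L/\delta)^\kappa\right).$$

The idea is to keep the controlling steps occupied with a stock of $N$ edges. Meanwhile, the free steps create a stock of order $N^2$ at a smaller scale. We also use the device, found in [6, 7], of bisecting longest edges of the whole partition until a prescribed subsimplex is reached.

### 4.1 The simplex

Put $m=p-3$ and $\theta=1-\lambda$. Choose $1<b<b'$ with

$$\eta b'\le\eta_{p-2}\qquad\text{and}\qquad\theta b'<1.$$

We say that an edge has *rank $k$* if its length lies in the interval $(\theta^kb,\theta^kb')$.

We work in $\mathbb R^{m-1}\times\mathbb R^3$. The first factor contains the points $\mathbf x_t$ and $\mathbf o_t$ of Lemma 2.1, and $\pi$ is the projection onto it. The second factor has the orthonormal basis $\mathbf e_1,\mathbf e_2,\mathbf e_3$, and we call the $\mathbf e_3$-coordinate the *height*. Choose $\varepsilon>0$ such that

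- (E1) $1+2\varepsilon^2<b^2$;
- (E2) $\|\mathbf o_t-\mathbf u\|^2+2\varepsilon^2<\|\mathbf o_t-\mathbf x_t\|^2$ for all $t$ and all $\mathbf u\in\{\mathbf x_0,\dots,\mathbf x_{m-1},\mathbf o_0\}\setminus\{\mathbf x_t\}$;
- (E3) $\tau_m\varepsilon\in(\theta^sb,\theta^sb')$ for some integer $s\ge1$.

This is possible because (E1) and, by Lemma 2.1, (E2) hold for all small $\varepsilon$. Define

$$\mathbf y=\mathbf x_0+\varepsilon\mathbf e_1,\qquad\mathbf z_0=\mathbf o_0+\varepsilon\mathbf e_2,\qquad\mathbf c=\mathbf o_0+H\mathbf e_3,$$

$$B=[\mathbf x_0,\dots,\mathbf x_{m-1},\mathbf y,\mathbf z_0],\qquad\Delta=[B,\mathbf c].$$

Here $H$ is chosen so that, for some integer $k_*\ge0$,

$$\lambda H>2b'\qquad\text{and}\qquad\lambda\theta^{k_*}\|\mathbf c-\mathbf x_0\|\in(b,b').\tag{6}$$

The simplex $\Delta$ has $p$ affinely independent vertices. If heights are ignored, any two of its points are at distance at most $\sqrt{1+2\varepsilon^2}<b$. Let $\phi(\mathbf x)=\lambda\mathbf c+\theta\mathbf x$ be the homothety with centre $\mathbf c$ and ratio $\theta$.

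Fix a total order on the directions of lines. A *standard step* applies Algorithm 2 to a longest edge of the partition whose direction comes first among the longest edges. It cuts this edge at $\lambda\mathbf u+\theta\mathbf u'$, where $\mathbf u$ is the lexicographically greater endpoint, heights being compared first. A standard step is permitted both as a free step and as a controlling step.

No two edges of a simplex are parallel. So the way in which a standard step cuts a simplex, if it cuts it at all, depends only on that simplex. We call this the *standard cut* of the simplex, and note that it commutes with $\phi$. In the rest of this section, descendants and ancestors refer to the infinite binary tree of standard cuts of $\Delta$.

**Lemma 4.2.** *The simplex $\phi(\Delta)$ is a descendant of $\Delta$. There is also a descendant $G=[B,\mathbf v]$, of some generation $g$, such that $\pi\mathbf v=\mathbf o_g$, $\delta(G)\le b$, and all proper ancestors of $G$ have diameter greater than $b$.*

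*Proof.* Consider a simplex whose vertices are $\mathbf c$ and, for each vertex $\mathbf u$ of $B$, either $\mathbf u$ or $\phi(\mathbf u)$. These have heights $H$, $0$ and $\lambda H$ respectively. An edge $\{\mathbf c,\mathbf u\}$ has length at least $H$. Every other edge has length at most $\theta H+b<H$. So, as long as a vertex of $B$ remains, the standard cut bisects some edge $\{\mathbf c,\mathbf u\}$ at $\phi(\mathbf u)$. Repeatedly keeping the part that contains $\mathbf c$ leads to $\phi(\Delta)$.

Next consider a simplex $[B,\mathbf v]\subseteq\Delta$ with $\pi\mathbf v=\mathbf o_t$ and diameter greater than $b$. The simplex $\Delta$ is of this form, with $t=0$. A longest edge joins $\mathbf v$ to a vertex $\mathbf u$ of $B$, and (E2) forces $\pi\mathbf u=\mathbf x_t$. One child is therefore $[B,\lambda\mathbf v+\theta\mathbf u]$. Its apex projects to $\mathbf o_{t+1}$ and has $\lambda$ times the height of $\mathbf v$. By (E1), repeating this eventually gives diameter at most $b$. Let $G$ be the first simplex for which this happens. ∎

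It follows that $G_k:=\phi^k(G)$ is a descendant of $\Delta$ for every $k\ge0$, with $\delta(G_k)\le\theta^kb$. Its proper ancestors have diameter greater than $\theta^kb$. At most $g$ of them have diameter at most $\theta^kb'$, because $\delta(\phi^k(\Delta))\ge\theta^kH>\theta^kb'$.

### 4.2 Creating quadratically many edges

**Lemma 4.3.** *There is an integer $n_0$ with the following property. Let $n>n_0$ and $k\ge0$, and suppose that $G_k$ is a member of the partition. Then at least $(n-n_0)^2$ edges of rank $k+s$ can be produced inside $G_k$ by at most $2mn$ applications of Algorithm 2. Each application bisects an edge of length at least $\theta^k\eta_{p-2}$ belonging to a subsimplex inside $G_k$.*

*Proof.* By scaling, we may take $k=0$. Put $\mathbf x_t'=\mathbf y$ if $m$ divides $t$, and $\mathbf x'_t=\mathbf x_t$ otherwise. Starting from $\mathbf v_g=\mathbf v$ and $\mathbf z_0$, define

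$$\mathbf v_{t+1}=\lambda\mathbf v_t+\theta\mathbf x'_t,\qquad\mathbf z_{t+1}=\lambda\mathbf z_t+\theta\mathbf x_t.$$

These points are all distinct, as their $\mathbf e_3$- and $\mathbf e_2$-coordinates show. We take $n_0\ge g$ and perform two series of bisections:

1. for $t=g,\dots,mn-1$, bisect $\{\mathbf v_t,\mathbf x'_t\}$ at $\mathbf v_{t+1}$;
2. then, for $t=0,\dots,mn-1$, bisect $\{\mathbf z_t,\mathbf x_t\}$ at $\mathbf z_{t+1}$.

Each of these edges projects to $\{\mathbf o_t,\mathbf x_t\}$, so its length is at least $\eta_{m+1}=\eta_{p-2}$.

Under Algorithm 2, a face of a subsimplex survives if it does not have the bisected edge, and is otherwise replaced by its two parts. During the first series, the simplices $[B,\mathbf v_t]$ appear in turn. Fix $i$ with $n_0<i\le n$. The face

$$[\mathbf x_0,\dots,\mathbf x_{m-1},\mathbf z_0,\mathbf v_{mi}]$$

of $[B,\mathbf v_{mi}]$ survives the rest of the first series, since its vertices include neither $\mathbf y$ nor any $\mathbf v_t$ with $t>mi$. During the second series, the faces $[\mathbf x_0,\dots,\mathbf x_{m-1},\mathbf z_t,\mathbf v_{mi}]$ then appear in turn. So $\{\mathbf v_{mi},\mathbf z_{mj}\}$ becomes an edge for every $j\le n$, and it is not bisected afterwards.

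It remains to find the lengths of these edges. We have $\mathbf z_{mj}\to\mathbf o_0$ as $j\to\infty$. The point $\mathbf v_{mi}$ projects to $\mathbf o_0$, and its $\mathbf e_2$- and $\mathbf e_3$-coordinates tend to zero. Its $\mathbf e_1$-coordinate $\mu_i$ satisfies

$$\mu_{i+1}=\lambda^m\mu_i+\lambda^{m-1}\theta\varepsilon,$$

so $\mu_i\to\tau_m\varepsilon$. Thus $\|\mathbf v_{mi}-\mathbf z_{mj}\|\to\tau_m\varepsilon$ as $i,j\to\infty$. By (E3), we can choose $n_0$ so that all the edges with $i,j>n_0$ have rank $k+s$. ∎

### 4.3 The run

Call a partition $\mathcal P$ *$(k,N)$-ready* if

- (R1) $\delta(\mathcal P)\le\theta^kb'$;
- (R2) $\mathcal P$ has at least $N$ edges of rank $k$;
- (R3) for every $k'\ge k$, either $G_{k'}$ or one of its ancestors is a member of $\mathcal P$.

A standard step taken while the diameter exceeds $\theta^{k'}b$ cannot cut $G_{k'}$. It therefore preserves the condition in (R3) for that $k'$. We also recall from Subsection 3.1, with $\eta=1$, that standard steps drive the diameter of any partition to zero.

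**Lemma 4.4.** *For every $k\ge0$, standard steps lead from $\{\Delta\}$ to a $(k,k)$-ready partition.*

*Proof.* Stop as soon as (R1) holds. Then (R3) holds as well. A standard step divides its edge into a $\lambda$-part and a $\theta$-part. Starting from $\{\mathbf c,\mathbf x_0\}$, pass to a part $k+k_*+1$ times, choosing the $\lambda$-part exactly once. This gives $k+k_*+1$ distinct segments, each of rank $k$ by (6).

The segments preceding them are longer than $\theta^{k-1}b>\theta^kb'$, so these have all been bisected. No edge of rank $k$ has been bisected yet. Hence (R2) holds. ∎

**Lemma 4.5.** *There is an integer $N_0\ge3$ such that, for all $k\ge0$ and $N\ge N_0$, a run of Method C that has reached a $(k,N)$-ready partition can be continued, using only Algorithm 2, to a $(k+s,N^{3/2})$-ready partition.*

*Proof.* Put $n=\lfloor N/(5m)\rfloor$. Choose $N_0$ so that $N\ge N_0$ implies

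$$n>n_0,\qquad2(g+2mn)<N,\qquad(n-n_0)^2\ge N^{3/2}.$$

Let all controlling steps be standard. In the free steps, first apply the standard cut, by Algorithm 2, to the current ancestor of $G_k$, until $G_k$ is a member of the partition. Then use the free steps to carry out the bisections of Lemma 4.3.

Each step removes only one edge. So, as long as fewer than $N$ steps have been taken, an edge of rank $k$ remains and

$$\theta^kb<\delta(\mathcal P)\le\theta^kb'.\tag{7}$$

While (7) holds, no controlling step cuts a simplex inside $G_k$. Our plan then needs at most $g+2mn$ free steps. Since $q\ge2$, at least one of any two consecutive steps is free. The plan is therefore completed in fewer than $N$ steps, and (7) holds throughout.

Every free step bisects an edge of length at least

$$\min\{\theta^kb,\theta^k\eta_{p-2}\}\ge\eta\,\theta^kb'\ge\eta\,\delta(\mathcal P),$$

so it is permitted in Method C.

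We next check that the condition in (R3) is preserved for every $k'>k$. For controlling steps this follows from (7). A free step bisects an edge lying in a simplex that contains $\phi^k(B)$ and has diameter at most $\theta^kb'$. Every simplex cut by this step thus lies at most $2\theta^kb'$ above the height of $\phi^k(B)$. On the other hand, $G_{k'}\subseteq\phi^{k+1}(\Delta)$ lies at least $\theta^k\lambda H>2\theta^kb'$ above that height. So no simplex containing $G_{k'}$ is cut.

Finally, take standard steps until the diameter is first at most $\theta^{k+s}b'$. These steps bisect no edge of rank $k+s$, and they preserve the condition in (R3) for all $k'\ge k+s$. The resulting partition is $(k+s,N^{3/2})$-ready. ∎

*Proof of Theorem 4.1.* By Lemmas 4.4 and 4.5, a single run passes through a $(k_j,N_j)$-ready partition for every $j\ge0$, where

$$k_j=N_0+js,\qquad N_j=N_0^{(3/2)^j}\ge\exp\left((3/2)^j\right).$$

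Each step removes only one edge, so $\delta(\mathcal P_i)>\theta^{k_j}b$ for all $i<N_j$.

Given a small $\delta$, take the largest $j$ with $\theta^{k_j}b\ge\delta$. Then

$$j=\frac{\log(L/\delta)}{s\log(1/\theta)}+O(1).$$

The theorem follows for any positive $\kappa<\log(3/2)/(s\log(1/\theta))$. ∎

## 5 Conclusion

Two explicit numbers govern the worst-case behaviour of $\eta$-long bisections. Above $\eta_p$, convergence is polynomial without any controlling steps. For $\eta_{p-2}<\eta\le\eta_p$, exhaustivity can fail without controlling steps, and with them convergence is polynomial. Below $\eta_{p-2}$, with $q\ge2$, controlling steps still give exhaustivity by [2], but (1) and Theorem 4.1 show that the worst-case number of steps $K$ satisfies $\log\log K=\Theta(\log(L/\delta))$.

The exponents in Theorem 3.1 are large, and we make no claim that they are optimal. Their best values remain open, as does the complexity at $\eta=\eta_{p-2}$ for $p\ge5$.
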